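# Subsampling the Sinkhorn Distance: Sharp Rates and the Price of Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sommerfeld, Schrieber, Zemel and Munk approximate optimal transport by solving it on random subsamples of size $S$. They suggested that Cuturi's Sinkhorn distance, the transport cost of the entropic plan, might suit this scheme even better than the Wasserstein distance. We determine the worst-case error of the scheme, up to powers of $\log S$, for finitely supported measures on $[0,1]^D$ with $D\ge2$, the cost $|x-y|^p$ with $p\in\{1,2\}$, and every regularization $\varepsilon\in(0,1]$. No estimator based on $S$ draws from each measure does better. If $D<4p$, regularization can make the problem polynomially harder: the largest error over $\varepsilon$ has order $S^{-(D+p)/(5D)}$, against $S^{-\min\{1/2,p/D\}}$ for the unregularized cost. For images with $p=1$, this is $S^{-3/10}$ against $S^{-1/2}$. We also find the worst-case rate over all $N$-point metric spaces of diameter at most one and all $\varepsilon\in(0,1]$.

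## 1 Introduction

A large transport problem can be replaced by a small random one. One draws $S$ points from each measure, solves the problem between the empirical measures, and averages over $B$ repetitions. Sommerfeld et al. (2018) bounded the error of this scheme for the Wasserstein distance on finite spaces. For $W_1$ between images with $N$ pixels, their bound is $O(S^{-1/2}\log N)$.

### 1.1 Regularization

The same authors ran the scheme with the Sinkhorn distance of Cuturi (2013) and observed smaller errors. They suggested that regularized distances may be easier to subsample, and left the analysis open.

The theory developed since then supports this suggestion for the *optimal value* of the penalized problem. Cuturi's distance is a different quantity, since it keeps only the transport part of that value. A small change in the marginals can shift a large amount between the transport part and the entropy part while hardly changing their sum. We quantify this effect.

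### 1.2 Contribution

The following statements hold for $p\in\{1,2\}$ and $\varepsilon\in(0,1]$, up to powers of $\log S$.

a) On $[0,1]^D$ with $D\ge2$, we find the minimax rate jointly in $S$ and $\varepsilon$. Subsampling attains it.

b) If $D<4p$, the rate is worst at $\varepsilon=S^{-p/(5D)}$, where it is polynomially slower than the unregularized rate. In particular, the guarantee for images quoted above does not extend to the Sinkhorn distance uniformly in $\varepsilon$.

c) This loss is a bias, so no number of repetitions removes it.

d) Over all $N$-point spaces of diameter at most one and all $\varepsilon$, the worst error is $(N/S)^{1/4}$ when $N\le S\le N^5$. Without regularization it is at most $(N/S)^{1/2}$.

## 2 Problem and Algorithm

**Sinkhorn distance.** Let $(\mathcal X,d)$ be a finite metric space and let $c=d^p$, where $p\in\{1,2\}$ throughout. For probability measures $r,s$ on $\mathcal X$, with set of couplings $\Pi(r,s)$, put
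$$V_\varepsilon(r,s)=\min_{\pi\in\Pi(r,s)}\ \langle c,\pi\rangle+\varepsilon\,\mathrm{KL}(\pi\,|\,r\otimes s).$$
If $\pi_\varepsilon(r,s)$ is the unique minimizer, the *Sinkhorn distance* is
$$T_\varepsilon(r,s)=\langle c,\pi_\varepsilon(r,s)\rangle .$$
We take no $p$-th root, so the unregularized counterpart is $W_p^p$.

**Subsampling.** Let $\hat r,\hat s$ be independent empirical measures of $S$ i.i.d. draws from $r$ and $s$. The algorithm returns the average $\hat T^{(S)}$ of $B$ independent copies of $T_\varepsilon(\hat r,\hat s)$. By an *estimator* we mean any function of $S$ draws from each measure. It may depend on $\mathcal X$, $d$, $p$ and $\varepsilon$.

**Notation.** We write $a\lesssim b$ if $a\le Cb$, and $a\lessapprox b$ if $a\le C(\log S)^Cb$. We always assume $S\ge S_0$. All constants, including $S_0$, depend only on the dimension $D$, and they are absolute in Theorem 1.

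## 3 Theoretical results

**Related work.** Rates for the value $V_\varepsilon$ were obtained by Genevay et al. (2019), Mena and Niles-Weed (2019), Chizat et al. (2020), and Groppe and Hundrieser (2024). Put $n=\varepsilon^{-D/p}$. Leung, Okada and Wong (2026) showed that for $D>2p$ the minimax rate for $V_\varepsilon$ is $\min\{S^{-p/D},\varepsilon(n/S)^{1/2}\}$, up to logarithms. This is never worse than the unregularized rate.

For $T_\varepsilon$ with $\varepsilon$ fixed, Klatt, Tameling and Munk (2020) proved limit laws. Rigollet and Stromme (2022) proved parametric rates for the plan, with constants exponential in $1/\varepsilon$.

The closest results concern the density of the plan. Stromme (2023) bounded its $L^1$ error at a fourth-root rate, and Leung et al. found the minimax rate $\min\{1,(n/S)^{1/2}\}$ in squared Hellinger loss for $D>2p$. Our fourth-root *upper* bounds are of the same kind. The examples of Leung et al., however, move only mass of order $(n/S)^{1/2}$, so they do not show that a linear functional of the plan suffers the fourth root. The main new ingredients here are an example in which the cost suffers this loss, and a localized upper bound that identifies the different exponents for $D<2p$.

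### 3.1 Expected absolute error

**Theorem 1.** *Let $N\ge2$ and $\Phi=\min\{1,\ (N/S)^{1/4},\ N^{3/2}S^{-1/2}\}$.*

*(a) On every $N$-point space of diameter at most one, for all $\varepsilon\in(0,1]$, $r$, $s$ and $B$,*
$$E|\hat T^{(S)}-T_\varepsilon(r,s)|\lesssim\Phi\log S.$$

*(b) There are such a space and an $\varepsilon\in(0,1]$ for which every estimator $W$ satisfies $\sup_{r,s}E|W-T_\varepsilon(r,s)|\gtrapprox\Phi$.*

**Measures on Euclidean space.** Let $D\ge2$ and $n=\varepsilon^{-D/p}$. If $D\ge2p$, define
$$\Psi(S,\varepsilon)=\begin{cases}\varepsilon\,(n^3/S)^{1/2}&\text{if } n\le S^{1/5},\\ \varepsilon\,(n/S)^{1/4}&\text{if } S^{1/5}\le n\le S,\\ S^{-p/D}&\text{if } n\ge S.\end{cases}\tag{1}$$
If $D<2p$, that is, $p=2$ and $D\in\{2,3\}$, define
$$\Psi(S,\varepsilon)=\begin{cases}\varepsilon\,(n^3/S)^{1/2}&\text{if } \varepsilon\ge S^{-2/(5D)},\\ (\varepsilon/n)\,(n^5/S)^{2/(D+4)}&\text{if } S^{-1/(2D-2)}\le\varepsilon\le S^{-2/(5D)},\\ \varepsilon^{1/2}S^{-1/4}&\text{if } S^{-1/2}\le\varepsilon\le S^{-1/(2D-2)},\\ S^{-1/2}&\text{if } \varepsilon\le S^{-1/2}.\end{cases}\tag{2}$$
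Both functions are continuous in $\varepsilon$. For $D=p=2$ the third range is a single point, and the other three rates are $(\varepsilon S)^{-1/2}$, $(\varepsilon/S)^{1/3}$ and $S^{-1/2}$.

**Theorem 2.** *Let $D\ge2$, $\varepsilon\in(0,1]$ and $c(x,y)=|x-y|^p$ with $p\in\{1,2\}$.*

*(a) For every finite $\mathcal X\subset[0,1]^D$ and all $r$, $s$ and $B$,*
$$E|\hat T^{(S)}-T_\varepsilon(r,s)|\lessapprox\Psi(S,\varepsilon).$$

*(b) There is a subset $\mathcal X$ of a regular grid in $[0,1]^D$ on which every estimator $W$ satisfies*
$$\sup_{r,s}E|W-T_\varepsilon(r,s)|\gtrapprox\Psi(S,\varepsilon).$$

*(c) If $\varepsilon\le(C_0\log S)^{-2p}$ for a suitable constant $C_0$, there are $r,s$ on this set such that $|E\hat T^{(S)}-T_\varepsilon(r,s)|\gtrapprox\Psi(S,\varepsilon)$ for every $B$.*

Maximizing the piecewise power function $\Psi$ over $\varepsilon$ gives the following.

**Corollary 1.** *In the setting of Theorem 2, the supremum over $\varepsilon\in(0,1]$ of the worst-case error is, up to powers of $\log S$,*
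$$S^{-(D+p)/(5D)}\ \text{ if } D<4p,\qquad S^{-p/D}\ \text{ if } D\ge4p.$$
*This holds for the best estimator, and also for $\hat T^{(S)}$ with any $B$.*

For comparison, the subsampled cost $W_p^p$ has error $\lessapprox S^{-\min\{1/2,p/D\}}$ (Fournier and Guillin, 2015; Chizat et al., 2020). The table lists the exponents of $1/S$.

| $D$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| $W_1$ | 1/2 | 1/3 | 1/4 | 1/5 | 1/6 | 1/7 | 1/8 |
| Sinkhorn, $p=1$ | **3/10** | **4/15** | 1/4 | 1/5 | 1/6 | 1/7 | 1/8 |
| $W_2^2$ | 1/2 | 1/2 | 1/2 | 2/5 | 1/3 | 2/7 | 1/4 |
| Sinkhorn, $p=2$ | **2/5** | **1/3** | **3/10** | **7/25** | **4/15** | **9/35** | 1/4 |

### 3.2 Bias bounds

The lower bounds come from one family of examples, constructed in the appendix.

**Proposition 1.** *Let $D\ge2$, and let $1\le\sigma\le R\le K$ be powers of $3$, with $R=1$ if $p=1$. Let $G$ be a positive integer with $GK^D\le S$, and let $\Lambda\ge200\log S$ be an even integer. Put $L=K^D/\sigma^{D-1}$ and $\ell=(\Lambda\varepsilon)^{1/p}$.*

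*There is a set $\mathcal X\subset(\ell/\Lambda)\mathbb Z^D$ with $|\mathcal X|\lessapprox GK^D$, lying in a cube of side $C_1\ell KG^{1/D}\log S$, on which every estimator $W$ with values in $[0,\max c]$ satisfies*
$$\sup_{r,s}|EW-T_\varepsilon(r,s)|\gtrapprox(\ell^p+\varepsilon L)\,\min\Big\{\frac1L,\ \frac{R^p}{L^2},\ \Big(\frac{GK^D}{R^DS}\Big)^{1/2}\Big\}.\tag{3}$$
*If $R=1$, the same holds for the metric $\min\{|x-y|,10\ell\}$.*

*Proof of Theorem 2(b), (c) and Theorem 1(b).* Clipping an estimator to $[0,\max c]$ does not increase its error, so (3) bounds the expected error of every estimator. It also bounds the bias of $\hat T^{(S)}$, which equals that of $T_\varepsilon(\hat r,\hat s)$.

If $s$ is a point mass in a two-point space, estimating $T_\varepsilon$ means estimating a Bernoulli parameter. Hence the minimax error is always $\gtrsim S^{-1/2}$.

For Theorem 2, put $\varepsilon_0=(C_0\log S)^{2p}\varepsilon$. If $\varepsilon_0>1$, then $\Psi\lessapprox S^{-1/2}$ and we are done. Otherwise $\Psi(S,\varepsilon_0)\gtrapprox\Psi(S,\varepsilon)$. Put $n=\varepsilon_0^{-D/p}$, and choose the parameters according to the range containing $\varepsilon_0$.

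| Range | $G$ | $K^D$ | $R$ | $L$ | Minimum in (3) |
|---|---|---|---|---|---|
| first in (1) or (2) | $1$ | $n$ | $1$ | $n$ | $(n/S)^{1/2}$ |
| second in (1) | $n/K^D$ | $(S/n)^{1/4}$ | $1$ | $K^D$ | $(n/S)^{1/2}$ |
| third in (1) | $S$ | $1$ | $1$ | $1$ | $1$ |
| second in (2) | $1$ | $n$ | $(n^5/S)^{1/(D+4)}$ | $n$ | $R^2/n^2$ |
| third in (2) | $1$ | $n$ | $K$ | $KS^{1/4}$ | $S^{-1/2}$ |
| fourth in (2) | $1$ | $1$ | $1$ | $1$ | $S^{-1/2}$ |

In every row, $G\ge1$, $1\le\sigma\le R\le K$ and $GK^D\le\min\{n,S\}$. For the fourth and fifth rows, note that the ranges read $K^{4D-4}\le S\le K^{5D}$ and $K^4\le S\le K^{4D-4}$. Rounding $G,K,R,\sigma$ down to admissible values costs only constant factors.

Take the largest even $\Lambda$ with $C_1\ell KG^{1/D}\log S\le1$. For large $C_0$ we have $\Lambda\ge200\log S$ and $\ell^p\gtrapprox(GK^D)^{-p/D}$. Now (3) is $\gtrapprox\Psi(S,\varepsilon_0)$: use the term $\ell^p$ in the third and sixth rows, and the term $\varepsilon L$ in the others.

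For Theorem 1, take $D=2$, $\ell=1/10$, the smallest admissible $\Lambda$, and the truncated metric. Then $\varepsilon\gtrsim1/\log S$. Put $n=\min\{S,N/(\log S)^C\}$ with $C$ large. If $n\ge1$, the first two rows give a space with at most $N$ points and error $\gtrapprox\Phi$. Pad it with points at distance one from all others. If $n<1$, then $\Phi\lessapprox S^{-1/2}$. ∎

## 4 Discussion

Subsampling is minimax optimal for the Sinkhorn distance in the settings above, up to logarithms. The loss in Corollary 1 therefore belongs to the quantity being estimated. Reporting $V_\varepsilon$ in place of $T_\varepsilon$ avoids it, by (8) below.

These are worst-case results, and the least favourable $\varepsilon$ decreases with $S$. For fixed $\varepsilon$, Theorem 2 gives the parametric rate up to logarithms, so there is no conflict with the simulations of Sommerfeld et al. We have not determined the logarithmic factors, nor the rates for $D=1$ or for other values of $p$.

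## Appendix

### A.1 Comparing two entropic plans

We use standard duality (Nutz, 2021). If $0\le c\le c_{\max}$, there are potentials $f,g$, bounded in absolute value by $c_{\max}$, such that $\rho(x,y)=e^{(f(x)+g(y)-c(x,y))/\varepsilon}$ satisfies
$$\sum_y\rho(x,y)s_y=1\ \text{ for all }x,\qquad\sum_x\rho(x,y)r_x=1\ \text{ for all }y.\tag{4}$$
Moreover, $\pi_\varepsilon=\rho\cdot r\otimes s$ and $V_\varepsilon=\langle f,r\rangle+\langle g,s\rangle$. Put
$$\chi=\sum_{x,y}\rho(x,y)^2r_xs_y=\langle\rho,\pi_\varepsilon\rangle.$$
Since $\rho(x,y)\le1/r_x$, we have $\chi\le N$ on an $N$-point space.

A *scaling* is a positive matrix $\alpha_x\beta_ye^{-c(x,y)/\varepsilon}$ indexed by a product of two subsets of $\mathcal X$. Its total mass is written $|\cdot|$. In the Euclidean case we partition the unit cube into $\lesssim n$ *cells* of side $\varepsilon^{1/p}$, indexed by integer vectors. A *block* is a product of two cells.

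**Lemma 1.** *In the Euclidean case, $\chi\lesssim n$. If $p=2$ and $n\le S$, every scaling $\nu$ has mass $\lesssim|\nu|/S$ outside some family of $\lessapprox n$ blocks.*

The argument for $p=1$ is Stromme's (2023). The argument for $p=2$ is a form of Minty's change of variables; compare Carlier, Pegon and Tamanini (2023).

*Proof.* If $p=1$, then $\log\rho$ is $2/\varepsilon$-Lipschitz in $x$. By (4), $\rho(x,y)\,r(A)\lesssim1$ for $x$ in a cell $A$. Summing against $\pi_\varepsilon$ gives $\chi\lesssim n$.

Let $p=2$, and let $\nu_{xy}=\alpha_x\beta_ye^{-\lambda c(x,y)/\varepsilon}$ with $\lambda\in\{1,2\}$. Then
$$\nu_{xy}\nu_{x'y'}=\nu_{xy'}\nu_{x'y}\,e^{2\lambda\langle x-x',\,y-y'\rangle/\varepsilon}.\tag{5}$$
For $(x,y)$ in block $(i,j)$ and $(x',y')$ in block $(i+m,j-m)$,
$$\langle x-x',y-y'\rangle/\varepsilon\le-|m|^2+2\sqrt D|m|+D\le-|m|^2/2+3D.$$
Let $\nu^*$ be the largest mass of a block. Among the blocks with a given index sum, let $(i,j)$ be the heaviest. Summing (5) gives
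$$\nu(i+m,j-m)^2\le\nu(i,j)\,\nu(i+m,j-m)\lesssim(\nu^*)^2e^{-|m|^2}.$$
There are $\lesssim n$ index sums. Hence $|\nu|\lesssim n\nu^*$, and the blocks with $|m|^2>8\log S$ have total mass $\lesssim n\nu^*/S^2$. This proves the second claim.

Within one block, $\rho(x,y)\rho(x',y')\le e^{2D}\rho(x,y')\rho(x',y)$. Summing against $r_{x'}s_{y'}$ and using (4) gives $\rho(x,y)\,\pi_\varepsilon(\text{block})\le e^{2D}$. So $\nu=\rho^2\cdot r\otimes s$ has $\nu^*\le e^{2D}$, and $\chi=|\nu|\lesssim n$. ∎

Let $\pi,\pi'$ be scalings on the same index set, and write $\pi'_{xy}=\pi_{xy}e^{u_x-v_y}$. Let $a,b$ be the row and column sums of $\pi'-\pi$, and put $\Delta=\|a\|_1+\|b\|_1$. Since $\pi'_{xy}-\pi_{xy}$ has the sign of $u_x-v_y$, every nondecreasing $\psi$ satisfies
$$\sum_{x,y}|\pi'_{xy}-\pi_{xy}|\,|\psi(u_x)-\psi(v_y)|=\langle\psi(u),a\rangle-\langle\psi(v),b\rangle.\tag{6}$$
This is the cut argument familiar from electrical networks. Say that $(x,y)$ *meets* a level $t$ if $t$ lies in the closed interval between $u_x$ and $v_y$.

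**Lemma 2.** *(a) The pairs meeting a given level contribute at most $\Delta$ to $\|\pi'-\pi\|_1$. Consequently $\|\pi'-\pi\|_1\le|\mathcal X|\Delta$.*

*(b) In the Euclidean case with $n\le S$, there is a set $\mathcal L$ of $\lessapprox n$ levels such that*
$$\|\pi'-\pi\|_1\lesssim\sum_{(x,y)\text{ meets }\mathcal L}|\pi'_{xy}-\pi_{xy}|+\frac{|\pi|+|\pi'|}{S}.$$

*Proof.* For (a), take $\psi=\operatorname{sgn}(\cdot-t)$ in (6), and note that $(x,y)$ always meets $u_x$.

For (b), let $U,V$ be independent random variables with medians $m_U,m_V$. Let $F$ be the event that one of these medians lies between $U$ and $V$. Given $U$, the point $m_V$ lies between $U$ and $V$ with probability at least $1/2$. Thus $E|U-m_V|\le2E[|U-V|1_F]$, and likewise for $E|V-m_U|$. Also $|m_U-m_V|\le2E|U-m_V|$. The triangle inequality gives
$$E|U-V|\le8E[|U-V|1_F].$$

On a block, $c/\varepsilon$ is within $O(1)$ of a function of $x$ plus a function of $y$. Hence $|\pi'_{xy}-\pi_{xy}|$ is comparable to $\alpha'_x\beta'_y|e^{u_x}-e^{v_y}|$ for some positive weights $\alpha',\beta'$. Apply the last inequality to $U=e^u$ and $V=e^v$ under the normalized weights. It shows that the pairs meeting one of two median levels carry a fixed fraction of the block's contribution.

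If $p=1$, then $c/\varepsilon$ is within $O(1)$ of a constant on each block. We may take $\alpha'=\alpha$ and $\beta'=\beta e^{-v}$, so each median depends on one cell only and there are $\lesssim n$ levels. If $p=2$, take two levels for each block supplied by Lemma 1 for $\pi$ or $\pi'$. ∎

### A.2 Proof of Theorems 1(a) and 2(a)

**Proof strategy.** By the triangle inequality we may take $B=1$. Hats denote objects belonging to $(\hat r,\hat s)$, and we drop the index $\varepsilon$. As in Rigollet and Stromme (2022), we compare $\hat\pi$ with $\tilde\pi=\rho\cdot\hat r\otimes\hat s$. We then flatten the potentials away from the levels of Lemma 2, which leaves an empirical process indexed by functions of small range.

Use the notation of A.1 for the pair $(\tilde\pi,\hat\pi)$. Thus $u=(\hat f-f)/\varepsilon$, $v=(g-\hat g)/\varepsilon$, and
$$a_x=\hat r_x\sum_y\rho(x,y)(s_y-\hat s_y),$$
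with a symmetric formula for $b$. Variance computations using (4) give, for every fixed function $\varphi$,
$$E|\tilde\pi|=1,\qquad E\Delta\le2\sqrt{\chi/S},\qquad E|\langle\varphi,\tilde\pi-\pi\rangle|\le\|\varphi\|_\infty\sqrt{2/S+\chi/S^2}.$$
Put
$$\Theta=\|\hat\pi-\tilde\pi\|_1,\qquad J=\varepsilon\sum(\hat\pi-\tilde\pi)\log(\hat\pi/\tilde\pi)=\langle\hat f-f,a\rangle+\langle\hat g-g,b\rangle.$$

**Reduction to $\Theta$ and $J$.** We claim that, if $\chi,\hat\chi\lesssim S$, then
$$E|\hat T-T|\lesssim S^{-1/2}\log S+EJ+\varepsilon\,E\Theta\,\log S.\tag{7}$$
Write $T=V-\varepsilon H$ with $H=\langle\log\rho,\pi\rangle$. First,
$$\hat V-V=\varepsilon\sum\Big(\hat\pi\log\frac{\hat\pi}{\tilde\pi}-\hat\pi+\tilde\pi\Big)+\langle f,\hat r-r\rangle+\langle g,\hat s-s\rangle-\varepsilon(|\tilde\pi|-1).$$
The first term lies in $[0,J]$, and the others have expected absolute value $\lesssim S^{-1/2}$.

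Next, let $\lambda(z)$ be $\log z$ clipped to $[-2\log S,2\log S]$. The function $z\lambda(z)$ is $(1+2\log S)$-Lipschitz and differs from $z\log z$ by at most $(1+z^2)/S^2$. Therefore
$$|\hat H-H|\le(1+2\log S)\Theta+|\langle\lambda(\rho),\tilde\pi-\pi\rangle|+(2+\chi+\hat\chi)/S^2.$$
This proves (7).

**Finite metric spaces.** The case $N>S$ is trivial. For $N\le S$, we have $EJ\le2E\Delta\le4\sqrt{N/S}$, and Lemma 2(a) gives $E\Theta\le2N\sqrt{N/S}$. By Cauchy–Schwarz,
$$\Theta^2\le(1+|\tilde\pi|)\sum\frac{(\hat\pi-\tilde\pi)^2}{\hat\pi+\tilde\pi}\le(1+|\tilde\pi|)J/\varepsilon,$$
so $\varepsilon E\Theta\le(2\varepsilon EJ)^{1/2}\lesssim(N/S)^{1/4}$. Now (7) proves Theorem 1(a).

**Euclidean space, small $\varepsilon$.** Equations (4) extend the potentials to the whole cube. They lie in a fixed class $\mathcal F$ of uniformly bounded, uniformly Lipschitz functions, and for $p=2$ the function $|x|^2-f(x)$ is also convex. Put $\gamma=D/(2p)$. The sup-norm covering numbers satisfy $\log\mathcal N(\mathcal F,\delta)\lesssim\delta^{-2\gamma}$ (Kolmogorov and Tikhomirov, 1959; Bronshtein, 1976).

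Changing one marginal at a time in the dual problem, as in Mena and Niles-Weed (2019), and applying Dudley's entropy bound gives, for every $\varepsilon$,
$$E|\hat V-V|\le E\sup_{w\in\mathcal F}|\langle w,\hat r-r\rangle|+E\sup_{w\in\mathcal F}|\langle w,\hat s-s\rangle|\lessapprox S^{-\min\{1/2,p/D\}}.\tag{8}$$
Jensen's inequality and Lemma 1 give $0\le V-T\le\varepsilon\log\chi\lesssim\varepsilon\log(e/\varepsilon)$, and the same holds with hats. This settles the last range in (1) and in (2). In all other ranges $n\le S$, which we now assume.

**A localized empirical process.** For $A\ge\varepsilon$, let $\mathcal H_A$ consist of the functions $\psi\circ(f_1-f_2)$, where $f_1,f_2\in\mathcal F$ and $\psi$ is $1$-Lipschitz with $\psi(0)=0$ and $|\psi|\le A$. Put
$$Z(A)=\sup_{w\in\mathcal H_A}|\langle w,a\rangle|+\sup_{w\in\mathcal H_A}|\langle w,b\rangle|.$$
We claim that
$$EZ(A)\lessapprox\begin{cases}\varepsilon(n/S)^{1/2}&\text{if }\gamma\ge1,\\ \min\{1,A\}^{1-\gamma}S^{-1/2}&\text{if }\gamma<1.\end{cases}\tag{9}$$

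Since $\mathcal F$ is bounded, we may assume $A\lesssim1$, and only the values of $\psi$ on a bounded interval matter. Covering the functions $\psi$ costs entropy $\lesssim1/\delta$. As $2\gamma\ge1$, we get $\log\mathcal N(\mathcal H_A,\delta)\lesssim\delta^{-2\gamma}$.

Replace $\mathcal H_A$ by a maximal $\varepsilon$-separated subset containing $0$. This changes $Z$ by at most $\varepsilon\Delta$, whose mean is $\lesssim\varepsilon(n/S)^{1/2}=\varepsilon^{1-\gamma}S^{-1/2}$.

Now $\langle w,a\rangle=\langle Qw,s-\hat s\rangle$, where $Qw(y)=\sum_xw(x)\rho(x,y)\hat r_x$. The operator $Q$ is independent of $\hat s$, and
$$|Qw-Qw'|\le\|w-w'\|_\infty\,Q1,\qquad E\|Q1\|_{L^2(\hat s)}^2\le1+\chi/S\lesssim1.$$
Symmetrize, and apply Dudley's bound conditionally on both samples. The expected maximum over the subset is
$$\lesssim S^{-1/2}\int_0^A\max\{\delta,\varepsilon\}^{-\gamma}\,d\delta.$$
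The same holds for $b$, which proves (9).

**Euclidean space, remaining ranges.** For a large constant $A$ we have $J\le Z(A)$. So the first two terms of (7) are $\lessapprox\Psi$, and it remains to bound $\varepsilon E\Theta$. The two parts of Lemma 2 give $E\Theta\lessapprox n(n/S)^{1/2}$, which settles the first range.

Let $\tau\in[1/n,1]$. Define $\psi$ by $\psi(0)=0$ and $\psi'=1\{\operatorname{dist}(\cdot,\mathcal L)\le\tau\}$. Pairs with $|u_x-v_y|\le\tau$ contribute at most $\tau(1+|\tilde\pi|)$ to $\Theta$. Any other pair that meets $\mathcal L$ has $|\psi(u_x)-\psi(v_y)|\ge\tau$.

Both $\varepsilon\psi(u)$ and $\varepsilon\psi(v)$ lie in $\mathcal H_A$ for a deterministic $A$ with $\varepsilon\le A\lessapprox\varepsilon\tau n$. Hence (6) and Lemma 2(b) give
$$\varepsilon E\Theta\lesssim\varepsilon\tau+\tau^{-1}EZ(A).$$
Choose

- $\tau=(n/S)^{1/4}$ in the second range of (1);
- $\tau=n^{-1}(n^5/S)^{2/(D+4)}$ in the second range of (2);
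- $\tau=\varepsilon^{-1/2}S^{-1/4}$ in the third range of (2).

In each case $\tau\in[1/n,1]$ and $\varepsilon\tau=\Psi$, and (9) gives $\tau^{-1}EZ(A)\lessapprox\Psi$. ∎

### A.3 Proof of Proposition 1

**Proof strategy.** We place many small reservoirs between two combs. A reservoir can release a surplus only into the first comb and cover a deficit only from the second. Fluctuations of opposite sign therefore cannot cancel locally, and all of them pass through a long line joining the combs. Each step of the line adds $2\varepsilon$ to the cost per unit of mass. Thus $T_\varepsilon$ contains a large multiple of an $\ell^1$ norm, which is hard to estimate.

The potentials drift along the line, so its parts must be far enough apart that mass takes no shortcuts. We use a lattice version of the curves of Osgood (1903), in the spirit of Whitney (1935).

We measure lengths in units of $\ell$, so that $c/\varepsilon=\Lambda|x-y|^p$.

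**Building the line.** Consider a lattice path joining opposite corners of a box. To *triple* it along an axis with gap $g$, place three copies of the box side by side along that axis at distance $g$, with the middle copy the mirror image of the first. Join the facing endpoints by two segments of length $g$. The result joins opposite corners of the enlarged box.

Let $P_0$ be a point. Obtain $P_{j+1}$ from $P_j$ by tripling along each axis in turn, with gap $3^j$. By induction, $P_j$ is a self-avoiding path joining opposite corners of a cube of side $2j3^{j-1}$, and its length lies between $3^{jD}-1$ and $\frac32\,3^{jD}$.

We claim that two points of $P_h$ at distance $\delta$ are joined by an arc of length $\lesssim\delta+\delta^D$. If $\delta<1$, they lie on equal or adjacent edges, and the claim is clear. Otherwise let $j\ge1$ be minimal with $2\cdot3^{j-1}>\delta$. If $j\ge h$, use the total length.

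If $j<h$, then $P_h$ passes alternately through cubes containing copies of $P_j$ and through connecting segments. These cubes and segments are faces of a rectilinear grid with all spacings at least $2\cdot3^{j-1}$. Nonconsecutive ones are disjoint, hence more than $\delta$ apart. So the two points lie in equal or consecutive pieces, and the arc has length at most $\frac32\,3^{jD}+\delta$. This proves the claim.

The *line* is $\sigma P_h$ with $h=3+\log_3(K/\sigma)$. It runs from $0$ to the opposite corner of $[0,k]^D$, where $k=18hK$. Its length $L'$ satisfies $L\le L'\lesssim L$.

**Building the tree.** Put $m=k/R$, an integer that is at least $54$. We add the following parts, described in the lattice $R\mathbb Z^D$ in units of $R$.

- The *floor* is a spanning tree of the grid $\{-m,\dots,-1\}\times\{0,\dots,m\}^{D-2}\times\{0\}$. One edge joins it to the start of the line.
- The *ceiling* is a spanning tree of $\{-m,\dots,m\}\times\{0,\dots,m\}^{D-2}\times\{m+1\}$. One edge joins it to the end of the line.
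- For each floor vertex $(\zeta,0)$ with $\zeta\in10\mathbb Z^{D-1}$, we add the *teeth* $\{\zeta\}\times[0,m]$ and $\{\zeta+5e_1\}\times[1,m+1]$.

Subdividing into unit edges gives a tree $\mathcal T$ in $\mathbb Z^D$. Since $\sigma\le R$, its number of edges satisfies
$$L\le|\mathcal T|\lesssim L+Rm^D\lessapprox L.$$
Points of $\mathcal T$ at distance $\delta<R$ have tree distance
$$\lesssim\delta+\delta^D/\sigma^{D-1}.\tag{10}$$
On the line, this is the claim above. Two such points off the line lie on equal or adjacent edges of $R\mathbb Z^D$. In the mixed case, one point lies on a joining edge, and both are within $\delta$ of the corresponding end of the line.

Take $G$ translates of $\mathcal T$, arranged in a cubic array with spacing $4k$.

**Sources and sinks.** The measure $r$ will live on *sources* and $s$ on *sinks*. Together they form $\mathcal X$.

Put a source at each tree vertex and a sink at the midpoint of each unit edge. On the line, move each sink forward along its edge by $1/\Lambda$. A source and a sink on the same edge form a *half-edge*. Any other source and sink of the trees are at distance at least $1$.

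A *site* is a point $z$ of a floor tooth whose height is a multiple of $10R$ between $10R$ and $k-10R$. Discarding one if necessary, each tree has an even number $M$ of sites, with $(K/R)^D\lesssim M\lessapprox K^D$. At each site add a source and a sink,
$$x_z=z+2Re_1+\tfrac12e_D,\qquad y_z=z+3Re_1,$$
and call $(x_z,y_z)$ a *reservoir*.

Let $\alpha_z=z+\frac12e_D$, a sink on the floor tooth, and $\beta_z=z+5Re_1$, a source on the ceiling tooth. The *valves* $(x_z,\alpha_z)$ and $(\beta_z,y_z)$ have length $2R$ and are perpendicular to the teeth. Each of $x_z,y_z$ is at distance at least $3R$ from all tree points off its own tooth. Different reservoirs are at least $8R$ apart.

The set $\mathcal X$ has the size and location stated in the proposition. In particular, $|\mathcal X|\lesssim S^2$.

**The measures.** Put $\kappa(x,y)=\exp(-\Lambda(|x-y|^p-2^{-p}))$. On half-edges, $\kappa\in[e^{-2},e]$. Let $\pi^0$ equal $\mu\kappa$ on half-edges, $\mu'=1/(2GM)$ on reservoirs, and zero elsewhere. Here $\mu\asymp1/(G|\mathcal T|)$ is chosen to make the total mass one. With a small constant $c_0$, put
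$$\tau=c_0\min\{1/|\mathcal T|,\ R^p/|\mathcal T|^2,\ (GM/S)^{1/2}\}.$$

Pair the sites within each tree, and give the $i$-th pair $(z,z')$ a parameter $t_i\in[-\tau,\tau]$. If $t_i\ge0$, send mass $\mu't_i$ along the route
$$x_z\to\alpha_z\to(\text{through the tree})\to\beta_{z'}\to y_{z'}\to x_{z'}.$$
This means adding the mass on steps from a source to a sink and subtracting it on the other steps. If $t_i<0$, send $\mu'|t_i|$ with $z$ and $z'$ exchanged. Call the resulting matrix $\pi^t$.

On half-edges, $|\pi^t/\pi^0-1|\le\theta:=C\tau|\mathcal T|\le1/2$. Hence $\pi^t$ is a probability measure. Its second marginal $s$ does not depend on $t$. Its first marginal $r^t$ equals $\mu'(1\pm t_i)$ at the two sources of pair $i$, and is otherwise independent of $t$.

Every route traverses the whole line forward. Each unit edge of the line contributes $(\frac12+\frac1\Lambda)^p-(\frac12-\frac1\Lambda)^p=2/\Lambda$ to its cost, and the other full edges contribute zero. The remaining steps contribute
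$$\eta=2(2R)^p-(R^2+\tfrac14)^{p/2}-2^{-p}\ge2.3\,R^p.$$
In the original units, therefore,
$$\langle c,\pi^t\rangle=\langle c,\pi^0\rangle+\omega\mu'\sum_i|t_i|,\qquad\omega=\ell^p\eta+2\varepsilon L'\ge\ell^p+\varepsilon L.\tag{11}$$

**The entropic plan is close to $\pi^t$.** We construct a scaling $P(x,y)=\mu\kappa(x,y)e^{\varphi_x+\varphi_y}$ close to $\pi^t$. Leung et al. (2026) also identify a plan through an explicit matrix of this form.

On each tree, put $\varphi=0$ at a root, and determine $\varphi$ by requiring $P=\pi^t$ on half-edges. Let $\bar\varphi=\varphi$ at sources and $\bar\varphi=-\varphi$ at sinks. Then $\bar\varphi$ changes by at most $2\theta$ across a half-edge. Since $\theta|\mathcal T|\lesssim R^p$, we have $|\varphi|\lesssim R^p$ on the trees. For $\delta<R$,
$$\theta\,\delta^D/\sigma^{D-1}\lesssim R^p(\delta/K)^D\le\delta^p,$$
because $R\le K$ and $p\le D$. Distinct sources and sinks are at least $0.4$ apart, so (10) gives
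$$|\bar\varphi_w-\bar\varphi_{w'}|\le C\min\{|w-w'|,R\}^p\tag{12}$$
for all sources and sinks $w,w'$ of the trees.

At each reservoir, $\pi^t$ is positive on at most one valve. Call that valve open, choosing either if both vanish. Determine $\varphi_{x_z}$ and $\varphi_{y_z}$ by requiring $P=\pi^t+e^{-\Lambda}$ on the open valve and $P=\pi^t$ on the reservoir.

On all remaining entries $\pi^t=0$. We bound $P$ there, using that $\Lambda$ exceeds any fixed constant when $S\ge S_0$.

1. *Two tree points.* Here $|x-y|\ge1$, so $|x-y|^p-2^{-p}\ge\frac12\min\{|x-y|,R\}^p$. By (12), $P(x,y)\le e^{-\Lambda/4}$.

2. *The closed valve.* We have
$$P(x_z,\alpha_z)P(\beta_z,y_z)=\mu\,P(x_z,y_z)\,e^{\varphi_{\alpha_z}+\varphi_{\beta_z}-\Lambda\eta}\le e^{-2\Lambda}.$$
So $P\le e^{-\Lambda}$ on the closed valve. In particular, $P\le1$ on both valves.

3. *A reservoir and a tree point.* For a tree sink $y\ne\alpha_z$,
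$$|x_z-y|^p-(2R)^p\ge\tfrac15\min\{|y-\alpha_z|,R\}^p\ge\tfrac15.$$
Off the tooth, this follows from $|x_z-y|\ge3R$. On the tooth, it follows from $|x_z-y|^2=4R^2+|y-\alpha_z|^2$, recalling that $R=1$ if $p=1$. By (12), $P(x_z,y)\le e^{-\Lambda/10}P(x_z,\alpha_z)\le e^{-\Lambda/10}$. The same argument applies to $y_z$.

4. *Different reservoirs.* Comparing with their valves gives
$$P(x_z,y_{z'})\le\mu^{-1}\exp\big(CR^p-\Lambda((8R)^p-2(2R)^p)\big)\lesssim S^2e^{-\Lambda}.$$

Thus $\|P-\pi^t\|_1\lesssim S^6e^{-\Lambda/10}$. The plan $\pi_\varepsilon(r^t,s)$ is a scaling with the marginals of $\pi^t$. Applying Lemma 2(a) to it and $P$ gives
$$\|\pi_\varepsilon(r^t,s)-\pi^t\|_1\lesssim S^8e^{-\Lambda/10}\le S^{-12}.\tag{13}$$
If $R=1$, all distances and distance lower bounds used in (11) and in steps 1–4 are at most $8$. Truncating the metric at $10$ therefore preserves (11) and (13).

**Moment matching.** We use the following consequence of Bernstein's theorem on polynomial approximation of $|t|$ (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011). For every $q\ge1$ there are two probability measures on $[-\tau,\tau]$ whose moments agree up to order $q$ and whose means of $|t|$ differ by $\gtrsim\tau/q$.

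Draw the $t_i$ independently from one or the other. There are $GM/2$ pairs, so the two prior means of (11) differ by $\gtrsim\omega\tau/q$.

The sample from $s$ carries no information about $t$. In the sample from $r^t$, condition on everything except which member of a pair each draw hit. The law of the conditioning data does not depend on $t$, and the pairs are conditionally independent.

If pair $i$ received $n_i$ draws, their signs $\xi_j$ have density $\prod_j(1+\xi_jt_i)$ with respect to the uniform law on $\{\pm1\}^{n_i}$. Expanding the product, the two mixture densities have squared $L^2$ distance at most
$$4\sum_{j>q}\binom{n_i}{j}\tau^{2j}.$$
Since $E\binom{n_i}{j}\le(2\mu'S)^j/j!$ and $2\mu'S\tau^2\le1$, this has mean at most $4/q!$. The two laws of the whole sample are therefore within total variation $GM/\sqrt{q!}$. This is at most $S^{-12}$ for some $q\lesssim\log S$.

The two prior means of $EW$ thus differ by at most $S^{-12}\max c$. With (13), we obtain
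$$\sup_t|E_tW-T_\varepsilon(r^t,s)|\ge\frac{\omega\tau}{C\log S}-CS^{-12}\max c.$$
Finally, $\max c\lessapprox\ell^pS$ and $\omega\tau\gtrapprox\ell^pS^{-2}$, so the last term is negligible for $S\ge S_0$. The bound on $\omega$ in (11) and the definition of $\tau$ now give (3). ∎
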